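\documentclass{article}
\usepackage{a4,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corol}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\Ill}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Nor}{Nor}

\begin{document}

\title{On the boundary condition for Hamilton-Jacobi-Bellman equations with
infinite horizon: determining sets and illumination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider discounted optimal control problems with infinite horizon, time
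dependent data and bounded trajectories. The usual boundary condition for
their Hamilton-Jacobi-Bellman (HJB) equation is decay to zero as
$t\to\infty$, uniformly on compact sets. We ask at how many states the decay
has to be imposed in order to identify the value function. For uniformly
accessible systems with a compact absorbing set, finitely many are enough.
For $\dot x=Ax+Bu$, with $A$ stable and $u$ in a convex body
$\Omega\subset\R^m$, pointwise decay gives uniqueness if and only if $(A,B)$
is controllable. In that case we express the least number of states through a
covering number, which depends neither on the running cost nor on the
discount rate. It is at most one plus the illumination number of $\Omega$,
whatever the dimension of the state, and this bound is attained. Hence
Hadwiger's conjectured covering bound $2^m$ is equivalent to the assertion
that $2^m+1$ states suffice for all these linear systems. For smooth $\Omega$
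we compute the number from the eigenspaces of $A$. With a single input it is
two or three.
\end{abstract}

%------------------------------------------------------------------------------
\section{Introduction} \label{sec:intro}

\subsubsection*{The control problem and its boundary condition}

For an initial condition $(s,z)\in[0,\infty)\times\R^n$ we study the problem
$$ \left\{ \begin{array}{l}
 \mbox{Minimize }\ J(u;s,z):=\displaystyle\int_s^\infty e^{-\delta t}
 l(t,x(t),u(t))\,dt \\[2ex]
 \mbox{over all measurable } u:[s,\infty)\to\Omega, \mbox{ where} \\[1ex]
 \dot x(t)=f(t,x(t),u(t)),\quad x(s)=z .
 \end{array}\right. $$
The set $\Omega\subset\R^m$ is compact and $\delta>0$. The infimum is the
value function $V(s,z)$, and the associated HJB equation is
\begin{equation} \label{eq:hjb}
 \partial_t v+\Ham(t,x,\partial_x v)=0 \quad\mbox{in } (0,\infty)\times\R^n,
\end{equation}
with $\Ham(t,x,\xi):=\min_{u\in\Omega}\{\ip{\xi}{f(t,x,u)}
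+e^{-\delta t}l(t,x,u)\}$.

Baumeister, Leit\~ao and Silva \cite{BLS} complete this equation by the
boundary condition
\begin{equation} \label{eq:unif}
 v(t,\cdot)\to0 \ \mbox{ as } t\to\infty, \mbox{ uniformly on compact sets.}
\end{equation}
Under hypotheses that include bounded invariant sets for the trajectories,
they show that $V$ is the only solution of (\ref{eq:hjb}), (\ref{eq:unif}).
They also show that $V$ lies above the sub-solutions, and below the
super-solutions, that satisfy (\ref{eq:unif}).

We ask how much of (\ref{eq:unif}) is needed. Call a set $N\subset\R^n$
\emph{determining} if every continuous solution of (\ref{eq:hjb}) with
\begin{equation} \label{eq:point}
 \lim_{t\to\infty}v(t,a)=0 \quad\mbox{for each } a\in N
\end{equation}
equals $V$. No bound on $v$ is assumed. Even $N=\R^n$ may fail to be
determining. For $\dot x=-x$ on the line and $l=0$, every smooth $g$ with
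compact support in $(0,\infty)$ gives a solution $g(e^tx)$ which tends to zero
at each point. On the other hand, we shall see that for $\dot x=u-x$,
$|u|\le1$, any three points $a_-<-1<a_0<1<a_+$ form a determining set, while
no two points do.

\subsubsection*{Main results and related work}

Our first result concerns nonlinear, nonautonomous systems with bounded
trajectories. If the system is uniformly accessible, then every dense set is
determining. If in addition all trajectories end up in one compact set, then
some finite set is determining (Theorem~\ref{th:access}).

The main results give the least cardinality $\nu$ of a determining set for
$$ \dot x=Ax+Bu,\qquad u\in\Omega . $$
Here $A$ is stable, $(A,B)$ is controllable and $\Omega$ is a convex body. The
running cost may be nonconvex and time dependent, and $\delta>0$ is arbitrary.
Without controllability there is no determining set at all
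(Proposition~\ref{prop:kalman}).

The \emph{illumination number} $\Ill(\Omega)$ is the least number of translates
of $\inte\Omega$ that cover $\Omega$. Let $D$ be the limit of the reachable
sets. Let $\Ill_A(D)$ be the least number of orbits of $\dot x=Ax$ such that
the translates of $\inte D$ by the points of these orbits cover $D$. We prove
in Theorems~\ref{th:count} and~\ref{th:bounds} that
\begin{equation} \label{eq:main}
 \nu=\Ill_A(D)+1 \qquad\mbox{and}\qquad
 \mu(A)+1\ \le\ \nu\ \le\ \Ill(\Omega)+1 .
\end{equation}
The number $\mu(A)$, defined in (\ref{eq:mu}), depends only on the eigenvalues
of $A$ and their geometric multiplicities. The lower bound is an equality
whenever $\Omega$ is smooth. The upper bound does not involve the dimension
$n$ of the state, and it is attained for each $\Omega$ and each $n\ge m$. It
also survives small nonlinear, time dependent perturbations of the dynamics.

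Thus three states suffice for any such system with a single input. With $m$
inputs the worst case is $m+2$ states when $\Omega$ is a ball, and $2^m+1$
when $\Omega$ is a box. The inequality $\Ill(\Omega)\le2^m$ was proved in the
plane by Levi \cite{Le} and conjectured in general by Hadwiger \cite{Ha}; see
\cite{BeKh} for a survey. By (\ref{eq:main}) it is equivalent to a uniqueness
theorem for the HJB equation. We make no claim about the conjecture itself.

The uniqueness theorems for (\ref{eq:hjb}) that we know of impose a uniform
condition at infinity. Besides \cite{BLS}, this applies to the work of Basco
and Frankowska \cite{BaFr} and of Misztela and Plaskacz \cite{MiPl}, who allow
state constraints and need no accessibility. Terminal conditions along
trajectories are studied, in discrete time, in \cite{Wi}. We have found no
earlier treatment of (\ref{eq:point}) on finite sets, or of its relation to
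covering problems.

Several ideas come from elsewhere. The term ``determining'' is borrowed from
the determining nodes of the Navier-Stokes equations \cite{FoTe}. For
stationary Hamilton-Jacobi equations a comparable role is played by the Aubry
set \cite{FaSi}. The construction of solutions from a payoff at infinity is in
the spirit of the max-plus Martin boundary \cite{AGW}. The equivalence of
covering and illumination is classical \cite{Bo,BeKh}. The number $\mu(A)$ and
the linear algebra around it belong to the theory of controllability by
positive controls \cite{Br,HeSt}.

\subsubsection*{Plan of the paper}

Section~\ref{sec:sol} fixes the assumptions and the notion of solution.
Section~\ref{sec:access} treats accessible systems. In
Section~\ref{sec:linear} we turn to linear systems and construct solutions
other than $V$. The identity in (\ref{eq:main}) is proved in
Section~\ref{sec:count}, where we also describe all determining sets of the
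system $\dot x=u-x$. The inequalities are proved in Section~\ref{sec:bounds}.
Section~\ref{sec:semi} answers the same question for sub-solutions and
super-solutions. The Appendix recalls the proof of the optimality
inequalities.

%------------------------------------------------------------------------------
\section{Solutions of the HJB equation} \label{sec:sol}

The following assumptions are in force throughout.
\begin{itemize}
\item[\it A1)] $\Omega$ is compact, and $f$, $l$ are continuous on
$[0,\infty)\times\R^n\times\Omega$.
\item[\it A2)] $f$ and $l$ are Lipschitz in $x$, uniformly in $(t,u)$, and
$(|f|+|l|)/(1+|x|)$ is bounded.
\item[\it A3)] For each $(s,z)$, some bounded set contains all trajectories
that start at $(s,z)$.
\end{itemize}
In particular $V$ is finite. We assume neither convexity of the extended
velocity sets nor any relation between $\delta$ and the Lipschitz constants.
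We write $\Ball$ for the closed unit ball, and $J_s^t(u)$ for the cost
accumulated by a process $(x,u)$ during $[s,t]$.

The next definition is that of \cite{BLS} with the boundary condition left
out. The symbols $\partial^D$ and $\partial_D$ denote the Dini (equivalently,
Fr\'echet) super-differential and sub-differential.

\begin{defin}
A continuous function $v:[0,\infty)\times\R^n\to\R$ is a \emph{sub-solution}
if $\alpha+\Ham(t,x,\xi)\ge0$ whenever $t>0$ and
$(\alpha,\xi)\in\partial^Dv(t,x)$. It is a \emph{super-solution} if
$\alpha+\Ham(t,x,\xi)\le0$ whenever $t>0$ and
$(\alpha,\xi)\in\partial_Dv(t,x)$. It is a \emph{solution} if it is both.
\end{defin}

These are also the semi-solutions and solutions in the viscosity sense. We use
them only through the following known characterization, for which see
\cite[Sections 4 and 5]{BLS}, \cite[Chapter 4]{CLSW} and the Appendix.

\begin{lemma} \label{lem:dpp}
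A continuous function $v$ is a sub-solution if and only if
\begin{equation} \label{eq:sub}
 v(s,z)\le\inf_u\big\{J_s^t(u)+v(t,x(t))\big\}
\end{equation}
for all $0\le s<t$ and $z\in\R^n$, the infimum being over the processes that
start at $(s,z)$. It is a super-solution if and only if, for all such $s,t,z$,
\begin{equation} \label{eq:super}
 v(s,z)\ge\inf_u\big\{J_s^t(u)+v(t,x(t))\big\} .
\end{equation}
\end{lemma}

\begin{rem} \label{rem:V}
The definition of a determining set concerns uniqueness only. Suppose,
however, that all trajectories satisfy $|x(t)|\le C(1+|z|)$ with one constant
$C$. This holds for every system considered from Section~\ref{sec:linear} on.
Then
\begin{equation} \label{eq:J}
 |J(u;s,z)|\le C'e^{-\delta s}(1+|z|),
\end{equation}
and $V$ is a locally uniform limit of finite horizon value functions. Hence
$V$ is continuous, satisfies (\ref{eq:unif}), and is a solution by Bellman's
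principle and Lemma~\ref{lem:dpp}.
\end{rem}

%------------------------------------------------------------------------------
\section{Accessible systems} \label{sec:access}

In this section we show how the behaviour of a solution at a few states
controls it everywhere. We write $(s,z)\to(t,y)$ if $s\le t$ and some
trajectory satisfies $x(s)=z$, $x(t)=y$. States that can be reached give an
upper bound. States from which the trajectories can be caught give a lower
bound.

\begin{prop} \label{prop:compare}
Let $N\subset\R^n$ be finite, let $K\subset\R^n$ be compact and let $T>0$.
Suppose that each trajectory starting at $(s,z)$ lies in $K$ for all large
times.
\begin{itemize}
\item[a)] Assume that for all $t\ge T$ and $y\in K$ there are $a\in N$ and
$r\in[0,T]$ with $(t,y)\to(t+r,a)$. Then every sub-solution satisfies
$$ v(s,z)\le V(s,z)+\max_{a\in N}\,\limsup_{t\to\infty}v(t,a). $$
\item[b)] Assume that for all $t\ge T$ and $y\in K$ there are $a\in N$ and
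$r\in[0,T]$ with $(t-r,a)\to(t,y)$. Then every solution satisfies
$$ v(s,z)\ge V(s,z)+\min_{a\in N}\,\liminf_{t\to\infty}v(t,a). $$
\end{itemize}
\end{prop}

\begin{proof}
The connecting arcs start in $K\cup N$ and last at most $T$. By {\it A2)} they
stay in a fixed bounded set, so their costs are at most $Ce^{-\delta t}$ in
absolute value.

For a), take any process $(x,u)$ starting at $(s,z)$. For large $t$, follow it
up to time $t$ and then steer to a point $a\in N$. By (\ref{eq:sub}),
$$ v(s,z)\le J_s^t(u)+Ce^{-\delta t}+v(t+r,a), $$
where $a$ and $r$ depend on $t$. Let $t\to\infty$ and take the infimum over
$u$.

For b), fix $\eps>0$ and put $t_k=s+k$. Apply (\ref{eq:super}) on
$[t_{k-1},t_k]$ with error $2^{-k}\eps$, for $k=1,2,\dots$, and concatenate
the controls. This gives a process starting at $(s,z)$ with
$$ v(s,z)+\eps\ge J_s^{t_k}(u)+v(t_k,x(t_k)) \quad\mbox{for all } k . $$
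For large $k$ we have $(t_k-r_k,a_k)\to(t_k,x(t_k))$ with $a_k\in N$ and
$r_k\in[0,T]$. Since $v$ is also a sub-solution,
$$ v(t_k,x(t_k))\ge v(t_k-r_k,a_k)-Ce^{-\delta t_k}. $$
Let $k\to\infty$, use $J(u;s,z)\ge V(s,z)$, and let $\eps\downarrow0$.
\end{proof}

\begin{defin}
The system is \emph{uniformly accessible} if for each compact $K$ there are
$T,\rho>0$ such that, for all $t\ge T$ and $y\in K$, each of the sets
\begin{equation} \label{eq:sets}
 \bigcup_{0\le r\le T}\{a : (t,y)\to(t+r,a)\},\qquad
 \bigcup_{0\le r\le T}\{a : (t-r,a)\to(t,y)\}
\end{equation}
contains a ball of radius $\rho$. The balls need not contain $y$.
\end{defin}

\begin{rem}
Suppose that $f$ is independent of $t$ and smooth in $x$, and that the fields
$f(\cdot,u)$ generate a Lie algebra of full rank at every point. Then the
system is uniformly accessible. Indeed, Krener's construction \cite{Kr} gives
at each $y$ a concatenation of $n$ constant controls whose endpoint has rank
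$n$ as a function of the $n$ positive durations. The inverse function theorem
then gives balls of a fixed radius for all initial points near $y$. The same
applies to $-f$, and one concludes by compactness of $K$.
\end{rem}

We can now replace (\ref{eq:unif}) by a pointwise condition.

\begin{theorem} \label{th:access}
Let A1)--A3) hold and let the system be uniformly accessible. Then every dense
subset of $\R^n$ is determining. If moreover some compact set contains each
trajectory for all large times, then there is a finite determining set. In
both cases, every sub-solution that tends to zero at the points of the set is
at most $V$.
\end{theorem}

\begin{proof}
Let $N$ be dense and fix $(s,z)$. By {\it A3)} there is a compact $K$ that
contains each trajectory from $(s,z)$ for all large times. Take the
corresponding $T$ and $\rho$. By {\it A2)}, all the sets (\ref{eq:sets}) lie
in one bounded set $K'$. Some finite $N'\subset N$ meets every ball of radius
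$\rho$ contained in $K'$, and both parts of Proposition~\ref{prop:compare}
apply to $N'$. Under the additional hypothesis, $K$ and $N'$ can be chosen
independently of $(s,z)$.
\end{proof}

%------------------------------------------------------------------------------
\section{Linear systems and payoffs at infinity} \label{sec:linear}

To bound the size of a determining set from below we need solutions other than
$V$. We construct them under the following assumption.
\begin{itemize}
\item[\it A4)] $f(t,x,u)=Ax+Bu$, all eigenvalues of $A$ have negative real
part, and $\Omega$ is a convex body, that is, a compact convex set with
nonempty interior.
\end{itemize}
This implies {\it A3)} and the bound in Remark~\ref{rem:V}. Most results also
require
\begin{itemize}
\item[\it A5)] the pair $(A,B)$ is controllable.
\end{itemize}
We may translate $u$ by some $u_0\in\inte\Omega$ and $x$ by the equilibrium
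$-A^{-1}Bu_0$. So we assume from now on that $0\in\inte\Omega$.

For $0<r\le\infty$ define the compact convex sets
$$ D_r:=\Big\{\int_0^re^{\sigma A}Bu(\sigma)\,d\sigma \ :\
   u \mbox{ measurable with values in }\Omega\Big\},\qquad D:=D_\infty . $$
The set reachable from $a$ in time $r$ is $e^{rA}a+D_r$. The sets $D_r$
increase with $r$, converge to $D$ in the Hausdorff metric, and satisfy
\begin{equation} \label{eq:D}
 D=e^{rA}D+D_r .
\end{equation}
Hence $D$ and $\inte D$ are forward invariant, meaning that no trajectory
leaves them. Moreover $\dist(x(t),D)\to0$ along every trajectory. If $h_C$
denotes the support function of a set $C$, then
\begin{equation} \label{eq:supp}
 h_{D_r}(p)=\int_0^rh_\Omega(q_p(\sigma))\,d\sigma,\qquad
 q_p(\sigma):=B^Te^{\sigma A^T}p .
\end{equation}
Under {\it A5)} we have
\begin{equation} \label{eq:beta}
 \beta(\eta):=\min_{|p|=1}\int_0^\eta|q_p(\sigma)|\,d\sigma>0
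 \quad\mbox{for all } \eta>0 .
\end{equation}
Then $0\in\inte D_r$ for all $r>0$. Since $h_{D_r}\to h_D$ uniformly on the
unit sphere, $\inte D$ is the increasing union of the sets $\inte D_r$,
$r<\infty$.

The next lemma adds to the cost a term that depends only on the tail of the
trajectory.

\begin{lemma} \label{lem:tail}
Assume A4). Let $\omega:[0,\infty)\times\R^n\to\R$ be bounded, and Lipschitz
in the second variable uniformly in the first. For a trajectory $x$ put
$$ \Lambda(x):=\liminf_{t\to\infty}\,\omega\big(t,e^{-tA}x(t)\big). $$
Then $v_\omega(s,z):=\inf_u\{J(u;s,z)+\Lambda(x)\}$ is a locally Lipschitz
solution.
\end{lemma}

\begin{proof}
The number $\Lambda(x)$ does not change when $x$ is restricted to a later
half-line. Splitting the control at time $t$ therefore gives
\begin{equation} \label{eq:bell}
 v_\omega(s,z)=\inf_u\big\{J_s^t(u)+v_\omega(t,x(t))\big\}.
\end{equation}
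Let $x$ and $x'$ start at $(s,z)$ and $(s,z')$ with the same control. Then
$$ e^{-tA}\big(x(t)-x'(t)\big)=e^{-sA}(z-z'),\qquad
   |x(t)-x'(t)|\le C|z-z'| . $$
So $v_\omega(s,\cdot)$ is Lipschitz, with a constant that is locally bounded
in $s$. In (\ref{eq:bell}), both $J_s^t(u)$ and $x(t)-z$ are $O(t-s)$, locally
uniformly. Thus $v_\omega$ is also locally Lipschitz in time. By
Lemma~\ref{lem:dpp} it is a solution.
\end{proof}

As a first application we show that {\it A5)} cannot be avoided.

\begin{prop} \label{prop:kalman}
Assume A4). If $(A,B)$ is not controllable, then $\R^n$ is not determining.
\end{prop}

\begin{proof}
Let $E\ne\R^n$ be the controllable subspace. It is $A$-invariant and contains
the range of $B$. Take a Lipschitz function $g\not\equiv0$ with compact
support in $(0,\infty)$, and put $\omega(t,y)=g(\dist(y,E))$. Along any
trajectory, the derivative of $e^{-tA}x(t)$ lies in $E$. Hence
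$$ v_\omega(s,z)=V(s,z)+g\big(\dist(e^{-sA}z,E)\big). $$
The last term is zero for $z\in E$. For $z\notin E$ it is zero when $s$ is
large, because $\dist(e^{-sA}z,E)\ge\dist(z,E)/\|e^{sA}\|\to\infty$. So
$v_\omega$ tends to zero at every point, and $v_\omega\ne V$.
\end{proof}

%------------------------------------------------------------------------------
\section{The size of a determining set} \label{sec:count}

In this section {\it A4)} and {\it A5)} hold. We give a sufficient condition
and two necessary conditions for a set to be determining, and then show that
they lead to the same count.

\begin{prop} \label{prop:suff}
Suppose that $N$ meets $\inte D$ and that
\begin{equation} \label{eq:cover}
 D\subset\bigcup_{a\in N}\ \bigcup_{0<r<\infty}\big(e^{rA}a+\inte D_r\big).
\end{equation}
Then $N$ is determining. Moreover there is $\eps>0$, independent of $l$ and
$\delta$, such that $N$ is determining for every $f$ that satisfies A1), A2)
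and $|f(t,x,u)-Ax-Bu|\le\eps$ everywhere.
\end{prop}

\begin{proof}
Finitely many of the open sets in (\ref{eq:cover}) cover a compact
neighborhood $K$ of $D$. So there are a finite $N'\subset N$ and $\rho,T>0$
such that each $y\in K$ satisfies
\begin{equation} \label{eq:ball1}
 y+\rho\Ball\subset e^{rA}a+D_r \quad\mbox{for some } a\in N',\ r\in(0,T].
\end{equation}
Add to $N'$ a point $a_0\in N\cap\inte D$. After decreasing $\rho$ and
increasing $T$ we have $a_0+2\rho\Ball\subset D_T$ and
$e^{TA}K\subset\rho\Ball$. Then
\begin{equation} \label{eq:ball2}
 a_0+\rho\Ball\subset e^{TA}y+D_T \quad\mbox{for all } y\in K .
\end{equation}
Both parts of Proposition~\ref{prop:compare} apply, at every $(s,z)$. This
proves the first assertion.

Put $M=\int_0^\infty\|e^{tA}\|\,dt$. Choose $\eps>0$ with
$D+2M\eps\Ball\subset K$ and $\sqrt n\,M\eps\le\rho$. A trajectory of $f$
stays within $M\eps$ of the linear trajectory with the same control and the
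same initial condition. So {\it A3)} holds for $f$, and each of its
trajectories lies in $K$ for large times. In view of (\ref{eq:ball1}) and
(\ref{eq:ball2}), it remains to prove that
$y+\rho\Ball\subset e^{rA}z+D_r$ implies $(t,z)\to(t+r,y)$ for the system $f$.

Let $e_1,\dots,e_n$ be the standard basis. Choose controls $u_0$ and
$u_{\pm j}$ on $[t,t+r]$ that steer the linear system from $z$ to $y$ and to
$y\pm\rho e_j$. For $|\xi|_1:=\sum_j|\xi_j|\le1$, the admissible control
$$ u_\xi=(1-|\xi|_1)u_0+\sum_{j=1}^n\big(\xi_j^+u_j+\xi_j^-u_{-j}\big) $$
steers the linear system to $y+\rho\xi$. It steers the system $f$ to
$y+\rho\xi+\theta(\xi)$, where $\theta$ is continuous and
$|\theta(\xi)|_1\le\rho$. By Brouwer's theorem $-\theta/\rho$ has a fixed
point $\xi$, and the corresponding endpoint is $y$.
\end{proof}

\begin{prop} \label{prop:nec}
\begin{itemize}
\item[a)] There is a locally Lipschitz solution $v\ge V$, $v\ne V$, which
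tends to zero at every point outside $\inte D$. Hence every determining set
meets $\inte D$.
\item[b)] If an open, forward invariant set $O$ contains a finite determining
set $N$, then $D\subset O$.
\end{itemize}
\end{prop}

\begin{proof}
For a), apply Lemma~\ref{lem:tail} with
$$ \omega(t,y)=\min\big\{1,\ \dist(y,\R^n\setminus e^{-tA}D)\big\}. $$
Clearly $v_\omega\ge V$. Take $\eps\in(0,1)$ with $\eps\Ball\subset D$. If $x$
starts at $(0,0)$ and $|\xi|\le\eps$, then $x(t)+e^{tA}\xi$ is a trajectory
that starts in $D$, and so it stays in $D$. Thus $\Lambda(x)\ge\eps$, and
$v_\omega(0,0)\ge V(0,0)+\eps$.

Now let $a\notin\inte D$ and $s\ge0$. Choose $p\ne0$ with
$\ip{p}{a}\ge h_D(p)$, and put $p(t)=e^{-(t-s)A^T}p$. Let $u(t)$ be a
measurable maximizer of $\ip{p(t)}{Bu}$ over $\Omega$. By (\ref{eq:supp}) and
(\ref{eq:D}), the corresponding trajectory from $(s,a)$ satisfies
$$ \ip{p(t)}{x(t)}=\ip{p}{a}+h_{D_{t-s}}(p(t))
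   \ge h_D(p)+h_{D_{t-s}}(p(t))=h_D(p(t)). $$
It never enters $\inte D$, so $\Lambda(x)=0$. Therefore
$V(s,a)\le v_\omega(s,a)\le J(u;s,a)$, and $v_\omega(s,a)\to0$ by
(\ref{eq:J}).

For b), suppose that $y\in D\setminus O$. By (\ref{eq:D}), for each integer
$j\ge1$ there is a trajectory on $[0,j]$ that starts in $D$ and ends at $y$.
Since $D$ and $O$ are forward invariant, it lies in the compact set
$D\setminus O$. Along a subsequence these trajectories converge locally
uniformly, and their controls converge weakly on bounded intervals. As
$\Omega$ is convex, the limit is a trajectory
$\gamma:[0,\infty)\to D\setminus O$, with some control $\bar u$. Apply
Lemma~\ref{lem:tail} with
$$ \omega(t,y)=-c\,\big(1-|y-e^{-tA}\gamma(t)|\big)^+ . $$
For large $c$,
$$ v_\omega(0,\gamma(0))\le J(\bar u;0,\gamma(0))-c<V(0,\gamma(0)). $$

Since $N$ is finite, $N+e^{sA}\Ball\subset O$ for all large $s$. Take such an
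$s$, and let $x$ be any trajectory from $(s,a)$ with $a\in N$. For
$|\xi|\le1$ the trajectory $x(t)+e^{tA}\xi$ starts in $O$, so it never equals
$\gamma(t)$. This means that $|e^{-tA}(x(t)-\gamma(t))|>1$ for $t\ge s$, and
hence $\Lambda(x)=0$. Thus $v_\omega(s,a)=V(s,a)$ for $a\in N$ and large $s$.
So $v_\omega$ satisfies (\ref{eq:point}) although $v_\omega\ne V$, a
contradiction.
\end{proof}

We next recall some convex geometry. For a convex body $C$ and $y\in C$, let
$\Nor(C,y)=\{p:\ip{p}{y}=h_C(p)\}$ be the normal cone. An \emph{orbit} is a
set of the form $\{e^{rA}c: r\in\R\}$.

\begin{defin}
A vector $c$ \emph{lights} the point $y\in C$ if $\ip{p}{c}>0$ for every
nonzero $p\in\Nor(C,y)$. A set $S$ \emph{lights} $C$ if each point of $C$ is
lit by some vector of $S$. The number $\Ill(C)$ is the least cardinality of a
set $S$ with $C\subset S+\inte C$. For $C\subset\R^n$, the number $\Ill_A(C)$
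is the least number of orbits whose union $S$ satisfies $C\subset S+\inte C$.
\end{defin}

Interior points are lit by every vector. By compactness both numbers are
finite. The following argument is classical \cite{Bo,BeKh}.

\begin{lemma} \label{lem:light}
A vector $c$ lights $y\in C$ if and only if $y-\eps c\in\inte C$ for some
$\eps>0$. Consequently $\Ill(C)$ is the least number of vectors that light
$C$, and $\Ill_A(C)$ is the least number of orbits whose union lights $C$.
\end{lemma}

\begin{proof}
If $y-\eps c\in\inte C$, then $\ip{p}{-\eps c}<0$ for every nonzero normal $p$
at $y$. If instead $\{y-\eps c:\eps>0\}$ misses $\inte C$, separation gives
$p\ne0$ with $h_C(p)\le\ip{p}{y-\eps c}$ for all $\eps>0$. Then
$p\in\Nor(C,y)$ and $\ip{p}{c}\le0$. This proves the first assertion, which
shows that $S$ lights $C$ whenever $C\subset S+\inte C$.

Conversely, let $S$ light $C$. Finitely many open sets $\eps c+\inte C$, with
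$c\in S$ and $\eps>0$, cover $C$. By convexity, $C\cap(\eps c+\inte C)$ grows
as $\eps$ decreases. Hence $C\subset\eps S+\inte C$ for a single $\eps>0$.
Multiplication by $\eps$ maps orbits to orbits.
\end{proof}

We are ready for the main result of this section.

\begin{theorem} \label{th:count}
Under A1), A2), A4) and A5), the least cardinality of a determining set is
$$ \nu=\Ill_A(D)+1 . $$
In particular it does not depend on $l$ or $\delta$. Some determining set of
this size satisfies the hypotheses of Proposition~\ref{prop:suff}.
\end{theorem}

\begin{proof}
Let $k=\Ill_A(D)$, and take $c_1,\dots,c_k$ such that the sets
$e^{rA}c_i+\inte D$, $r\in\R$, cover $D$. The open sets
$$ U_R=\bigcup_{i=1}^k\ \bigcup_{r>-R}\big(e^{rA}c_i+\inte D_{R+r}\big) $$
increase with $R$ and their union contains $D$. So $D\subset U_R$ for some
$R$. This is (\ref{eq:cover}) for the points $a_i=e^{-RA}c_i$. Adding one
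point of $\inte D$ and using Proposition~\ref{prop:suff}, we get $\nu\le k+1$.

Conversely, let $N$ be finite and determining. Put $N'=N\setminus\inte D$ and
$$ O=\inte D\ \cup\ \bigcup_{a\in N'}\ \bigcup_{r\ge0}
   \big(e^{rA}a+\inte D\big). $$
This set is open. It is forward invariant by (\ref{eq:D}), and it contains $N$
because $0\in\inte D$. Proposition~\ref{prop:nec}~b) gives $D\subset O$. So
the orbits through $N'$ light every boundary point of $D$, and
$\#N'\ge\Ill_A(D)$ by Lemma~\ref{lem:light}. Finally $\#N\ge\#N'+1$ by
Proposition~\ref{prop:nec}~a).
\end{proof}

The solutions used for the lower bound are locally Lipschitz, so $\nu$ is the
same in that smaller class. Together with Proposition~\ref{prop:kalman}, the
theorem shows that under {\it A4)} pointwise decay can replace (\ref{eq:unif})
exactly when $(A,B)$ is controllable.

For the system $\dot x=u-x$ we have $D=\Omega$, and we can describe all
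determining sets, finite or not. The condition is Hadwiger's illumination by
point sources \cite{BeKh}: for each $b\in\partial\Omega$, the ray from some
$a\in N$ through $b$ enters $\inte\Omega$ after passing $b$.

\begin{theorem} \label{th:sources}
Let $f=u-x$, let $\Omega\subset\R^n$ be a convex body, and assume A1), A2). A
set $N\subset\R^n$ is determining if and only if it meets $\inte\Omega$ and
each $b\in\partial\Omega$ is lit by $a-b$ for some $a\in N$.
\end{theorem}

\begin{proof}
Here $D_r=(1-e^{-r})\Omega$. If $b-\eps(a-b)\in\inte\Omega$, then
$b\in e^{-r}a+\inte D_r$ with $e^{-r}=\eps/(1+\eps)$. By
Lemma~\ref{lem:light} the stated conditions therefore imply (\ref{eq:cover}),
and so they are sufficient.

The first condition is necessary by Proposition~\ref{prop:nec}~a). Suppose
that $b\in\partial\Omega$ is lit by no vector $a-b$, $a\in N$. Put
$$ \psi(\xi)=\min\{\ip{p}{\xi}: p\in\Nor(\Omega,b),\ |p|=1\}, $$
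and apply Lemma~\ref{lem:tail} with
$\omega(t,y)=-c\min\{1,\psi(y-e^tb)^+\}$. For $p\in\Nor(\Omega,b)$,
$$ \frac{d}{dt}\ip{p}{e^t(x(t)-b)}=e^t\ip{p}{u(t)-b}\le0 . $$
Hence $\psi(e^t(x(t)-b))$ is non-increasing along every trajectory. For
$a\in N$ we have $\psi(a-b)\le0$, so $\Lambda$ vanishes on all trajectories
from $(s,a)$. Thus $v_\omega(s,a)=V(s,a)$ for all $s$.

On the other hand, $\psi(b)>0$ because $0\in\inte\Omega$. The trajectory
$x(t)=b+e^{-t}b$, with control $u\equiv b$, has
$\Lambda(x)=-c\min\{1,\psi(b)\}$. For large $c$ this gives
$v_\omega(0,2b)<V(0,2b)$, so $N$ is not determining.
\end{proof}

%------------------------------------------------------------------------------
\section{Bounds independent of the state dimension} \label{sec:bounds}

The body $D$ has dimension $n$, so the obvious estimate
$\Ill_A(D)\le\Ill(D)$ never gives less than $n+1$. In this section we bound
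$\Ill_A(D)$ in terms of $\Omega$ alone. Let $g(\lambda)$ be the geometric
multiplicity of an eigenvalue $\lambda$ of $A$, and put
\begin{equation} \label{eq:mu}
 \mu(A):=\max\Big(\{g(\lambda)+1:\lambda\mbox{ real}\}\cup
 \{g(\lambda):\lambda\mbox{ not real}\}\Big).
\end{equation}
By the Hautus test, {\it A5)} says that $B^T$ is injective on each complex
eigenspace $E_\lambda$ of $A^T$. In particular $g(\lambda)\le m$.

The normal cones of $D$ and $\Omega$ are related as follows. Let
$y=\int_0^\infty e^{\sigma A}B\bar u(\sigma)\,d\sigma$ be a point of $D$. Then,
for almost every $\sigma\ge0$,
\begin{equation} \label{eq:normal}
 q_p(\sigma)\in\Nor(\Omega,\bar u(\sigma))
 \quad\mbox{for all } p\in\Nor(D,y).
\end{equation}
For a fixed $p$ this follows from (\ref{eq:supp}). The exceptional null set
can be chosen independently of $p$, by using a countable dense subset of
$\Nor(D,y)$.

If the vectors $d_i$ light $\Omega$, (\ref{eq:normal}) suggests the orbits
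through $Bd_i$. These may fail when $m<n$, since at each time $\sigma$ some
nonzero normal $p$ may have $q_p(\sigma)=0$. We therefore average along the
orbits, with a different time scale for each $i$. The scales are selected by
the pigeonhole argument familiar from Brown's lemma on piecewise syndetic sets
\cite{Bw}.

\begin{prop} \label{prop:upper}
Under A4) and A5), $\Ill_A(D)\le\Ill(\Omega)$.
\end{prop}

\begin{proof}
Let $k=\Ill(\Omega)$ and $\Omega\subset\bigcup_{i=1}^k(d_i+\inte\Omega)$. By
compactness there is $\kappa>0$ such that each $u\in\Omega$ satisfies
$u-d_i+\kappa\Ball\subset\Omega$ for some $i$. For this $i$,
\begin{equation} \label{eq:kappa}
 \ip{q}{d_i}\ge\kappa|q| \quad\mbox{for all } q\in\Nor(\Omega,u).
\end{equation}
Put
$$ \varphi_{i,p}(\sigma)=\ip{q_p(\sigma)}{d_i}-\kappa|q_p(\sigma)| . $$
There is $L>0$ such that each $\varphi_{i,p}$ is Lipschitz on $[0,1]$ with
constant $L|p|$. Using (\ref{eq:beta}), choose successively
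$1=\eta_1>\eta_2>\dots>\eta_{k+1}>0$ with
\begin{equation} \label{eq:scales}
 L\eta_{i+1}<\kappa\beta(\eta_i),\qquad i=1,\dots,k .
\end{equation}
We claim that the orbits through the $k$ vectors
$$ c_i=\int_0^{\eta_i}e^{\sigma A}Bd_i\,d\sigma $$
light $D$. By Lemma~\ref{lem:light} this will finish the proof.

Fix $y\in\partial D$ and define
$$ S_i=\{\sigma\ge0:\ \varphi_{i,p}(\sigma)\ge0
   \mbox{ for all } p\in\Nor(D,y)\}. $$
By (\ref{eq:normal}) and (\ref{eq:kappa}), almost every $\sigma\ge0$ lies in
some $S_i$. We assert that there are an index $i$ and an interval
$[r,r+\eta_i]$, $r\ge0$, all of whose closed subintervals of length
$\eta_{i+1}$ meet $S_i$. If not, start from $\Delta_1=[0,1]$ and choose, for
$i=1,\dots,k$, a closed interval $\Delta_{i+1}\subset\Delta_i$ of length
$\eta_{i+1}$ that misses $S_i$. Then $\Delta_{k+1}$ has positive length and
misses every $S_i$, which is impossible.

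Take such $i$ and $r$. Let $p\in\Nor(D,y)$ be nonzero and put
$p'=e^{rA^T}p$. Then $\varphi_{i,p'}(\sigma)=\varphi_{i,p}(r+\sigma)$. Every
point of $[0,\eta_i]$ is within $\eta_{i+1}$ of a point of that interval where
$\varphi_{i,p'}\ge0$. Hence $\varphi_{i,p'}\ge-L\eta_{i+1}|p'|$ on
$[0,\eta_i]$. Since $\eta_i\le1$, (\ref{eq:scales}) yields
$$ \ip{p}{e^{rA}c_i}=\int_0^{\eta_i}\ip{q_{p'}(\sigma)}{d_i}\,d\sigma
   \ge\big(\kappa\beta(\eta_i)-L\eta_{i+1}\big)|p'|>0 . $$
Thus $e^{rA}c_i$ lights $y$.
\end{proof}

Call $\Omega$ \emph{smooth} if it has exactly one outer unit normal at each
boundary point. Every interval is smooth. For such sets fewer directions may
be enough, and the next lemma supplies them. It is a form of the criterion for
controllability by positive controls \cite{Br,HeSt}; we include a proof.

\begin{lemma} \label{lem:positive}
Assume A5) and let $k=\mu(A)$. There are $d_1,\dots,d_k\in\R^m$ and $\eta>0$
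with the following property. For each $p\ne0$ there are $i$ and $r\ge0$ such
that $\ip{q_p(\sigma)}{d_i}>0$ for all $\sigma\in[r,r+\eta]$.
\end{lemma}

\begin{proof}
We first find a real $k\times m$ matrix $G$ such that
\begin{itemize}
\item[(i)] $GB^Tp$ has a positive entry for every real eigenvector $p$ of
$A^T$;
\item[(ii)] $GB^T$ is injective on every $E_\lambda$.
\end{itemize}
For real $\lambda$ we have $g(\lambda)\le k-1$. So a generic linear map from
$\R^m$ into the hyperplane $\{w\in\R^k:\sum_iw_i=0\}$ is injective on each
$B^TE_\lambda$ with $\lambda$ real, and such a map satisfies (i). Condition
(i) is open in $G$, because the real unit eigenvectors form a compact set.
Since $g(\lambda)\le k$ for all $\lambda$, condition (ii) holds outside the
zero set of a nonzero complex polynomial in the entries of $G$. It therefore
holds for a dense set of real $G$. Hence (i) and (ii) can be met together.

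Let $d_1,\dots,d_k$ be the rows of $G$, and consider the closed convex cone
$$ Q=\{p\in\R^n:\ \ip{q_p(\sigma)}{d_i}\le0
   \mbox{ for all } i \mbox{ and all } \sigma\ge0\}. $$
It is invariant under $e^{rA^T}$ for $r\ge0$. The subspace $Q\cap(-Q)$ is
$A^T$-invariant and lies in the kernel of $GB^T$, so it is trivial by (ii).

Suppose that $Q\ne\{0\}$. Then $Q$ has a compact convex base. By Brouwer's
theorem it contains, for each $r>0$, a unit eigenvector of $e^{rA^T}$, and
hence of $(e^{rA^T}-\mathrm{Id})/r$. Letting $r\downarrow0$ along a
subsequence, we obtain a real eigenvector of $A^T$ in $Q$. This contradicts
(i).

Thus $Q=\{0\}$. For each unit vector $p$, some $\ip{q_p}{d_i}$ is therefore
positive on a nondegenerate compact interval. The same interval serves for all
nearby $p$, and compactness of the sphere gives a common length $\eta$.
\end{proof}

\begin{theorem} \label{th:bounds}
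Under A1), A2), A4) and A5),
$$ \mu(A)+1\ \le\ \nu\ \le\ \Ill(\Omega)+1 . $$
The first inequality is an equality if $\Omega$ is smooth. The second is an
equality if $A$ has a real eigenvalue of geometric multiplicity $m$.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:count} all assertions concern $\Ill_A(D)=\nu-1$. The upper
bound is Proposition~\ref{prop:upper}.

For the lower bound, let the orbits through $c_1,\dots,c_k$ light $D$. Every
$p\ne0$ is normal to $D$ at some point, so
\begin{equation} \label{eq:span}
 \ip{p}{e^{rA}c_i}>0 \quad\mbox{for some } i \mbox{ and } r .
\end{equation}
Let $\lambda$ be real and suppose that $k\le g(\lambda)$. Then some real
$p\in E_\lambda$, $p\ne0$, is orthogonal to $c_1,\dots,c_{k-1}$. After a
change of sign, $\ip{p}{c_k}\le0$. Since
$\ip{p}{e^{rA}c_i}=e^{\lambda r}\ip{p}{c_i}$, this contradicts
(\ref{eq:span}). Now let $\lambda$ be nonreal and suppose that
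$k<g(\lambda)$. Then some nonzero $\zeta\in E_\lambda$ has $\zeta^Tc_i=0$ for
all $i$. The vector $p=\operatorname{Re}\zeta$ is nonzero and orthogonal to
all the orbits, again contradicting (\ref{eq:span}). Hence $k\ge\mu(A)$.

Next let $\Omega$ be smooth. With $d_i$ and $\eta$ from
Lemma~\ref{lem:positive}, put
$c_i=\int_0^\eta e^{\sigma A}Bd_i\,d\sigma$ for $i=1,\dots,\mu(A)$. Given
$y\in\partial D$, fix a nonzero $p_0\in\Nor(D,y)$, and take $i$ and $r$ such
that $\ip{q_{p_0}}{d_i}>0$ on $[r,r+\eta]$. Let $p$ be any nonzero element of
$\Nor(D,y)$. By (\ref{eq:normal}) and smoothness, $q_p(\sigma)$ is a
nonnegative multiple of $q_{p_0}(\sigma)$ for almost every $\sigma$ in this
interval. By (\ref{eq:beta}) the multiple is not zero almost everywhere. Thus
$$ \ip{p}{e^{rA}c_i}=\int_r^{r+\eta}\ip{q_p(\sigma)}{d_i}\,d\sigma>0 . $$
So $\mu(A)$ orbits light $D$.

Finally, let $\lambda<0$ be an eigenvalue with $g(\lambda)=m$. There is a real
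$m\times n$ matrix $P$ of rank $m$ with $PA=\lambda P$, and $PB$ is invertible
by {\it A5)}. Since $\Omega$ is convex,
$$ \Omega':=PD=|\lambda|^{-1}PB\,\Omega , $$
so $\Ill(\Omega')=\Ill(\Omega)$. Suppose that the sets $e^{rA}c_i+\inte D$,
with $r\in\R$ and $i\le k$, cover $D$. As $P$ is an open map, the sets
$e^{\lambda r}Pc_i+\inte\Omega'$ cover $\Omega'$. By Lemma~\ref{lem:light} the
$k$ vectors $Pc_i$ light $\Omega'$, and $k\ge\Ill(\Omega)$.
\end{proof}

\begin{rem} \label{rem:lag}
The last case occurs whenever the input acts through a common first order lag:
$$ \dot y=u-y,\qquad \dot w=A_0w+B_0y , $$
with $A_0$ stable and $(A_0,B_0)$ controllable. The Hautus test shows that the
full system is controllable, and $-1$ has geometric multiplicity $m$. Hence
$\nu=\Ill(\Omega)+1$ occurs in every dimension $n\ge m$.
\end{rem}

We collect the consequences.

\begin{corol} \label{cor:main}
Consider the problems that satisfy A1), A2), A4) and A5).
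\begin{itemize}
\item[a)] If $m=1$, then $\nu=3$ when $A$ has a real eigenvalue, and $\nu=2$
otherwise.
\item[b)] For a given convex body $\Omega\subset\R^m$ and a given $n\ge m$,
the largest value of $\nu$ is $\Ill(\Omega)+1$.
\item[c)] The inequality $\Ill(\Omega)\le2^m$ holds for all convex bodies in
$\R^m$ if and only if each of these problems with $m$ inputs has a determining
set of at most $2^m+1$ points.
\item[d)] Given $A$, $B$ and $\Omega$, there are $\eps>0$ and a set of at most
$\Ill(\Omega)+1$ points which is determining for every $\delta>0$ and all $f$,
$l$ that satisfy A1), A2) and $|f(t,x,u)-Ax-Bu|\le\eps$ everywhere.
\end{itemize}
\end{corol}

\begin{proof}
For $m=1$ the set $\Omega$ is smooth and all $g(\lambda)$ equal $1$, which
gives a). Assertion b) follows from Theorem~\ref{th:bounds} and
Remark~\ref{rem:lag}, and it implies c). For d), combine
Theorems~\ref{th:count} and~\ref{th:bounds} with Proposition~\ref{prop:suff}.
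\end{proof}

For nonlinear systems we have proved upper bounds only. The lower bounds rest
on Lemma~\ref{lem:tail}, where linearity gives the continuity of $v_\omega$.

%------------------------------------------------------------------------------
\section{Verification functions and super-solutions} \label{sec:semi}

Under (\ref{eq:unif}), the value function is both the largest sub-solution and
the smallest super-solution \cite[Section 6]{BLS}. We close by showing that
these two properties behave differently under pointwise decay. For the linear
systems above, the first needs a single state, while the second fails even if
all states are used.

\begin{prop} \label{prop:semi}
Assume A1), A2), A4) and A5).
\begin{itemize}
\item[a)] All sub-solutions that satisfy (\ref{eq:point}) are at most $V$ if
and only if $N$ meets $\inte D$.
\item[b)] There is a locally Lipschitz super-solution which tends to zero at
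every point of $\R^n$ and is somewhere smaller than $V$.
\end{itemize}
\end{prop}

\begin{proof}
Let $a_0\in N\cap\inte D$ and let $K$ be a compact neighborhood of $D$. For
large $T$ we have $a_0-e^{TA}K\subset D_T$. So
Proposition~\ref{prop:compare}~a) applies to the set $\{a_0\}$. The converse
in a) is Proposition~\ref{prop:nec}~a).

For b), take a Lipschitz function $g\ge0$, $g\not\equiv0$, with compact
support in $(0,\infty)$, and put
$$ v(s,z)=J(0;s,z)-c\,g\big(|e^{-sA}z|\big). $$
This function is locally Lipschitz. Along the trajectories of the control
$u\equiv0$ it satisfies $v(s,z)=J_s^t(0)+v(t,x(t))$, so (\ref{eq:super})
holds. For each fixed $z$ the last term vanishes when $s$ is large, and
$v(s,z)\to0$ by (\ref{eq:J}). If $g(|z|)>0$ and $c$ is large, then
$v(0,z)<V(0,z)$.
\end{proof}

In particular, a process $(\bar x,\bar u)$ starting at $(s,z)$ is optimal as
soon as some sub-solution $v$ satisfies $v(s,z)=J(\bar u;s,z)$ and
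$v(t,a_0)\to0$ at one point $a_0\in\inte D$.

%------------------------------------------------------------------------------
\section{Appendix}

We recall the standard proof of Lemma~\ref{lem:dpp}, in order to make clear
that it needs neither convexity nor a growth condition on $v$.

It rests on the weak decrease theorem \cite[Section 4.6]{CLSW}. Let $F$ be an
upper semicontinuous set-valued map with nonempty compact convex values and
linear growth. Let $\phi$ be continuous on an open set $W$, and suppose that
$\min_{w\in F(Y)}\ip{\zeta}{w}\le0$ for every $Y\in W$ and every proximal
sub-gradient $\zeta$ of $\phi$ at $Y$. Then from each $Y_0\in W$ there starts
a solution of $\dot Y\in F(Y)$ along which $\phi\le\phi(Y_0)$ for as long as
it stays in $W$.

Take $Y=(t,x,y)$ and $W=(0,\infty)\times\R^n\times\R$, and write
$$ \phi(Y)=v(t,x)+y,\qquad
   F_u(Y)=\big(1,\,f(t,x,u),\,e^{-\delta t}l(t,x,u)\big). $$
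Proximal sub-gradients are Dini sub-gradients. So if $v$ is a super-solution,
the theorem applies to $\phi$ and the convex hull of $\{F_u:u\in\Omega\}$. By
the Filippov-Wa\.zewski relaxation theorem, the resulting trajectory is a
uniform limit on $[s,t]$ of ordinary ones. This gives (\ref{eq:super}) for
$s>0$.

If $v$ is a sub-solution, the theorem applies to $-\phi$ and each single field
$F_u$, whose trajectories are unique. Hence $v(s,z)\le J_s^t(u)+v(t,x(t))$ for
constant controls, then for piecewise constant ones, and by approximation for
all controls. This gives (\ref{eq:sub}) for $s>0$. Both inequalities extend to
$s=0$ by continuity.

Conversely, each element of $\partial^Dv(s,z)$ or $\partial_Dv(s,z)$ is the
gradient of a $C^1$ function that touches $v$ at $(s,z)$ from above or from
below, respectively. Insert this function in (\ref{eq:sub}) or
(\ref{eq:super}), divide by $t-s$ and let $t\downarrow s$. This gives the
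corresponding inequality for $\alpha+\Ham(s,z,\xi)$.

%------------------------------------------------------------------------------
\end{document}
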